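# Probabilistic BC Identification of Limiting Programs: a Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit Vīksna's hierarchy theorem for probabilistic BC identification of programs that may make $m$ guesses about each value. The theorem asserts that

- the probabilities $m/(m+n)$, $n=0,1,2,\ldots$, give strictly increasing learning power, and
- the probabilities between them give no further classes.

We prove the first assertion for all $m$ and $n$ by one short construction. The same construction shows that the second assertion is false, so the theorem cannot be proved as stated. We prove the second assertion when $m=1$ or $n=0$, and refute it for every other pair $(m,n)$.

## 1 Introduction

A person who may correct an answer once can say "no" and then "yes", but cannot go back to "no". The majority of a committee of such people can go back and forth several times. This difference matters for probabilistic learning whenever the learned programs may correct their answers.

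Learning of such *limiting programs* was introduced by Case, Jain and Sharma [2]. Vīksna [6] bounded the number of guesses per value by $m$ and studied the classes $BC_p[m]$ identifiable with probability $p$. We take Theorem 10 of [6] as its main theorem, since it is the one hierarchy there that covers all finite $m$ and all positive probabilities. For $m\ge1$ and $n\ge0$ it makes two claims:

1. $BC_{m/(m+n+1)}[m]-BC_{m/(m+n)}[m]\neq\emptyset$;
2. $BC_p[m]=BC_{m/(m+n)}[m]$ whenever $m/(m+n+1)<p\le m/(m+n)$.

The case $m=1$ is due to Pitt [5]. In [6] an argument is written out only for $m=2$, $n=1$. We know of no other proof and no earlier correction.

**Claim (2) is false, already for $m=2$, $n=1$.** We therefore cannot give a proof of the whole statement. Instead we prove claim (1) in full (Theorem 1), prove claim (2) for every pair $(m,n)$ for which it holds (Theorem 3), and give counterexamples for all the other pairs (Theorems 2 and 4).

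For its one case of claim (1), the argument in [6] builds four mutually self-referential functions, whose values are 5-tuples containing indices. We handle all cases by building one function with one rule, without the recursion theorem. No result from the literature on inductive inference is assumed.

Several ideas are borrowed. Putting an index into $f(0)$ is standard. So is considering the highest level of a construction that acts infinitely often, which is also done in [6]. Learning problems have been reduced to finite games in other settings [1, 4]. Theorem 3 is not new: its proof uses threshold voting, as in [3, 6], and a version of Pitt's method of guessing the weight of the wrong hypotheses [5].

## 2 Notation and definitions

Let $\mathcal R$ be the class of total recursive functions, and let $f[k]$ be the sequence $f(0),\ldots,f(k)$. Fix a Gödel numbering $\varphi$ of the partial recursive functions of two variables, and an integer $m\ge1$.

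Program $h$ *shows* $y$ at argument $z$ at time $s$ if $y=\varphi_h(z,t)$, where $t$ is the largest number below $m$ for which $\varphi_h(z,t)$ halts within $s$ steps. It is *correct* for $f$ if, for each $z$, it shows $f(z)$ at all sufficiently large times. The programs we construct make their guesses in the order $t=0,1,\ldots$, so all results also hold if this order is required.

A *run* of a sequence is a maximal stretch of equal consecutive terms. The values that a program shows at one argument, listed in order of time, have at most $m$ runs. Conversely, a program can follow any effectively generated sequence of guesses with at most $m$ runs, by skipping repetitions.

**Definition 1** *A set $U\subseteq\mathcal R$ belongs to $BC_p[m]$ if some probabilistic machine, reading the values of any $f\in U$, with probability at least $p$ outputs an infinite sequence of programs of which all but finitely many are correct for $f$.* □

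As usual, machines toss fair coins; computable biases would give nothing more. Let $M_0,M_1,\ldots$ be an effective list of all machines. By $M(\sigma)$ we denote the last program that $M$ outputs in its first $|\sigma|$ steps on an input beginning with $\sigma$, or $0$ if there is none. This random variable takes finitely many values, with rational probabilities computable from $\sigma$.

The events "$M(f[k])$ is correct for all $k\ge k_0$" increase with $k_0$, and their union contains every successful computation. Hence:

**(P)** If $M$ succeeds on $f$ with probability greater than $\theta$, then for all large $k$ the program $M(f[k])$ is correct with probability greater than $\theta$.

**Definition 2** *Let $a=a_1\ldots a_L$ be a nonempty word of natural numbers. For $j\ge1$, let $w_j$ be the word of length $L$ whose $c$-th letter is $a_{\min(j,c)}$. A set $S\subseteq\{1,\ldots,L\}$ is **admissible** if the matrix with rows $w_j$, $j\in S$, in increasing order of $j$, has at most $m$ runs in each column. The **value** of $a$ is*
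$$v(a)=\max\ \min_{1\le j\le L}\Pr[j\in S],$$
*where the maximum is over all probability distributions on admissible sets $S$.* □

This is a finite linear program with integer coefficients. Thus $v(a)$ is rational and is attained by a rational distribution.

## 3 Separation of the probabilistic classes

The following lemma turns the value of any word into an exact probability of identification.

**Lemma 1** *For every $m$ and every word $a$ there is $U\subseteq\mathcal R$ such that $U\in BC_p[m]$ if and only if $p\le v(a)$.*

**Proof.** Write $v=v(a)$. For each $e$ we construct a function $f_e$ that defeats $M_e$, and we put $U=\{f_e\mid e\ge0\}$.

Set $f_e(0)=e$. Divide the other arguments into *blocks*, where block $x\ge0$ consists of $xL+1,\ldots,xL+L$. Once created, a block has a *level* $j$, and its current content is $w_j$. Let $\sigma_x$ denote $e$ followed by the current contents of blocks $0,\ldots,x-1$.

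*Step $s$, $s\ge0$.* Create block $s$ at level 1. Call a block $x$ of level $j\le L$ *ready* if

- (i) no block has been raised to level $j+1$ since $x$ was created, and
- (ii) with probability greater than $v$, the program $M_e(\sigma_x)$ shows $w_j$ on block $x$ at time $s$.

If some block is ready, raise the least ready block by one level.

*End.*

Let $\ell(x)$ be the final level of block $x$, and let $f_e$ equal $w_{\ell(x)}$ on that block.

*No block reaches level $L+1$.* Suppose that $x$ does. Then no block $y<x$ is raised after the creation of $x$. Otherwise $x$ and $y$ would be raised to the same level while both exist, and by (i) the earlier raise forbids the later one.

So all $L$ raises of $x$ test the same random program $h=M_e(\sigma_x)$. Let $S$ be the set of those $j$ for which $h$ shows $w_j$ on block $x$ at the time when $x$ leaves level $j$. These times increase with $j$, so $S$ is always admissible. But (ii) gives $\Pr[j\in S]>v$ for every $j\le L$, contrary to the definition of $v$.

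*The function $f_e$ is recursive.* Let $J\le L$ be the highest level reached by infinitely many blocks. Define $g_j(x)$ to be the level of $x$ at the first moment when some block $y\ge x$ reaches level $j$. This is partial recursive, uniformly in $e$ and $j$. Whenever it is defined,
$$g_j(x)=\min(j,\ell(x)).$$
This is clear if $y=x$. If $y>x$, then $x$ has some level $i<j$ and $y$ has already been raised to $i+1$, so by (i) block $x$ stays at level $i$ forever.

For $j\le J$ the function $g_j$ is total, and for $j>J$ its domain is finite. Also $\ell(x)=g_J(x)$ for all but finitely many $x$. Hence $\ell$ and $f_e$ are recursive.

*The set $U$ belongs to $BC_v[m]$.* The learner reads $e=f(0)$ and draws one admissible set $S$ from an optimal distribution. After reading $f[k]$ it outputs the following program. On arguments up to $k$, return the observed value. On any other argument $xL+c$, where $1\le c\le L$, compute $g_j(x)$ for $j\in S$ in increasing order. After each computation that halts, guess the $c$-th letter of $w_{g_j(x)}$.

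That letter is $a_{\min(j,\ell(x),c)}$. The guesses therefore form an initial part of column $\min(\ell(x),c)$ of the matrix of $S$, and have at most $m$ runs.

With probability at least $v$ we have $J\in S$. Then on all but finitely many blocks the last guess comes from $g_J(x)=\ell(x)$ and is right. For large $k$ the observed values cover the exceptional blocks, so the program is correct.

*Machine $M_e$ succeeds on $f_e$ with probability at most $v$.* Suppose otherwise. Infinitely many blocks have final level $J$, and there are only finitely many raises to level $J+1$. By (P), we can choose a block $x$ of final level $J$, created after all those raises, such that $M_e(f_e[xL])$ is correct with probability greater than $v$.

Eventually $\sigma_x=f_e[xL]$, and the finitely many correct values of $M_e(\sigma_x)$ all show $w_J$ on block $x$ permanently. From then on $x$ is ready at every step. So every later step raises one of the blocks $0,\ldots,x$, which is impossible. □

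Claim (1) follows at once, in a stronger form.

**Theorem 1** *For all $m\ge1$ and $n\ge0$, some set in $BC_{m/(m+n+1)}[m]$ belongs to no $BC_p[m]$ with $p>m/(m+n+1)$.*

**Proof.** Let $a$ consist of $L=m+n+1$ distinct letters. The last column shows that the admissible sets are exactly those with at most $m$ elements. Thus $\sum_j\Pr[j\in S]\le m$, and $v(a)\le m/L$. A uniformly random $m$-element set attains this bound. Apply Lemma 1. □

## 4 Identification with intermediate probabilities

Words with repeated letters have values that claim (2) does not allow.

**Theorem 2** *Some set in $BC_{3/5}[2]$ belongs to no $BC_p[2]$ with $p>3/5$. In particular $BC_{3/5}[2]\ne BC_{2/3}[2]$, although $2/4<3/5<2/3$.*

**Proof.** Take $m=2$ and $a=0101$. Then
$$w_1=0000,\qquad w_2=0111,\qquad w_3=0100,\qquad w_4=0101.$$
The set $\{1,3,4\}$ and all sets with at most two elements are admissible. No others are, since $\{1,2,3\}$ and $\{1,2,4\}$ have three runs in column 3, and $\{2,3,4\}$ has three runs in column 4.

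Each of $1,2,3,4$ lies in three of the five sets
$$\{1,3,4\},\quad\{1,3,4\},\quad\{1,2\},\quad\{2,3\},\quad\{2,4\},$$
so $v(a)\ge3/5$. Give level 2 weight 2 and the other levels weight 1. The total weight is 5, and an admissible set weighs at most 3. Taking expectations gives $5v(a)\le3$. Apply Lemma 1. □

The argument for this case in [6] simulates a vote by three programs. It bounds the number of *different* values that can win a majority, but a majority can return to an earlier value, as it does in $0,1,0,1$. Moreover, it concludes only that two of the three programs are right at each argument. Identification needs the same two to be right at every argument.

Claim (2) does hold in two boundary cases.

**Theorem 3** *If $n=0$ or $m=1$, then $BC_p[m]=BC_{m/(m+n)}[m]$ whenever $m/(m+n+1)<p\le m/(m+n)$.*

**Proof.** Only the inclusion from left to right needs proof. Let $M$ identify $U$ with probability at least $p$, and let $f\in U$.

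*Case $n=0$.* On $f[k]$, output the following program. At argument $z$, for $s=0,1,\ldots$, it guesses $y$ whenever $M(f[k])$ shows $y$ at $z$ at time $s$ with probability greater than $m/(m+1)$. For each $s$ there is at most one such $y$.

Any $m+1$ events of probability greater than $m/(m+1)$ have a common outcome. If our guesses had $m+1$ runs, a single program would therefore show $m+1$ runs, which is impossible. By (P), for large $k$ our guesses at every $z$ settle on $f(z)$. So this deterministic learner identifies $U$.

*Case $m=1$.* Put $\delta=1/(n+2)$. Let $u_k$ be the probability that $M(f[k])$ halts with a wrong value at some argument. By (P), $u_k<(n+1)\delta$ for large $k$. Hence the largest integer $i$ such that $u_k\ge i\delta$ infinitely often lies in $\{0,\ldots,n\}$. Our learner guesses $i$ uniformly, and is right with probability $1/(n+1)$.

After reading $f[t]$, call a program *refuted* if within $t$ steps it gives a wrong value at some argument up to $t$. Take the largest $k\le t$ for which $M(f[k])$ is refuted with probability at least $i\delta$; if there is none, output $0$. Otherwise output the program that, on $z$, searches for and returns a $y$ with
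$$\Pr[M(f[k])\text{ is not refuted and returns }y\text{ on }z]>\delta.$$

Suppose $i$ was guessed correctly. Since $M(f[k])$ takes finitely many values, every $k$ with $u_k\ge i\delta$ eventually qualifies. So the chosen $k$ tends to infinity with $t$. For large $t$ we then have $u_k<(i+1)\delta$, and the unrefuted programs that ever give a wrong value have total probability less than $\delta$. The correct programs are unrefuted and have probability greater than $\delta$. The search thus returns $f(z)$ for every $z$. □

There are no other such cases.

**Theorem 4** *For all $m\ge2$ and $n\ge1$ there is $p$ with $m/(m+n+1)<p<m/(m+n)$ and $BC_p[m]\ne BC_{m/(m+n)}[m]$.*

**Proof.** By Lemma 1 it suffices to find a word whose value lies in this open interval. Take $r=m+n-3$ distinct letters other than 0 and 1, and call their levels *plain*. Append $0101$ if $n<m$, and $01010$ if $n\ge m$. Name the appended levels $A,B,C,D$ and, when present, $E$.

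A set $S=\{s_1<\cdots<s_k\}$ with $k\ge2$ is admissible exactly when $a_{s_1},\ldots,a_{s_{k-1}}$ has at most $m-1$ runs. Indeed, every column is an initial part of this sequence followed by a constant stretch, and column $s_{k-1}+1$ is the whole sequence followed by a change of letter. Two neighbouring terms of the sequence are equal in just two, mutually exclusive, situations:

- $S$ contains $A$, $C$ and at least one of $D,E$, but not $B$;
- $S$ contains $B,D,E$, but not $C$.

So the admissible sets are those with at most $m$ elements, together with the $(m+1)$-element sets of these two kinds.

*Case $n<m$.* There is no $E$, so every admissible $(m+1)$-element set omits $B$. Giving $B$ weight 2 and the other levels weight 1, we obtain $v(a)\le q$, where $q=(m+1)/(m+n+2)$.

Let $T$ consist of $A,C,D$ and $m-2$ plain levels. With probability $1-q$ choose $T$. Otherwise choose the $n$ levels outside $T$ and $m-n$ uniformly random members of $T$. A level outside $T$ is chosen with probability $q$, and a level in $T$ with probability
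$$1-q+q\,\frac{m-n}{m+1}=q.$$
Thus $v(a)=q$. This exceeds $m/(m+n+1)$, and it is less than $m/(m+n)$ because $n<m$.

*Case $n\ge m$.* Give $C,D,E$ weight $1/2$ and the other levels weight 1. Every admissible $(m+1)$-element set contains at least two of $C,D,E$, so every admissible set weighs at most $m$. Hence
$$v(a)\le q,\qquad\text{where}\quad q=\frac{m}{m+n+1/2}<\frac m{m+n}\le\frac12.$$

Suppose $n\ge3$, so that $r\ge m$. Choose each of $ACD$, $ACE$, $BDE$, $B$ with probability $q/2$, and the empty set otherwise. Then add, respectively, $m-2$, $m-2$, $m-2$, $m-1$ or $m$ uniformly random plain levels. The resulting set is admissible.

Each of $A,\ldots,E$ is chosen with probability $q$. The expected number of plain levels is $m-7q/2=rq$, so each of them is also chosen with probability $q$. Thus $v(a)=q>m/(m+n+1)$.

There remains $m=n=2$, with one plain level $P$. Each level lies in three of the seven admissible sets
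$$ACD,\quad ACE,\quad BDE,\quad BDE,\quad PA,\quad PB,\quad PC.$$
Hence $2/5<3/7\le v(a)\le 4/9<2/4$. □

## 5 Some conclusions and open problems

Both claims of Theorem 10 of [6] are now decided for every pair $(m,n)$. Claim (1) always holds, and claim (2) holds exactly when $m=1$ or $n=0$. We make no claim about the EX hierarchies of [6].

Theorem 11 of [6] is also affected, since it would give $BC_{3/5}[2]\subseteq BC_1[3]$. Carry out the construction of Lemma 1 with $a=0101$ and $m=3$. The value is $3/4$, so the resulting set is not in $BC_1[3]$. Yet the learner of that lemma, drawing from the five sets in Theorem 2, identifies it with probability at least $3/5$ and uses only two guesses per value.

We have not determined the full hierarchy for $m\ge2$. Lemma 1 shows that learning power changes at every value $v(a)$. It would be interesting to describe these values explicitly, and to find out whether it changes anywhere else.
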